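# With Any Speed Reserve and a Large Robustness Margin, Multiple Quadrotors Can Execute Signal Temporal Logic Plans up to the Sphere-Packing Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collision avoidance couples the signal temporal logic (STL) tasks of a quadrotor fleet and limits the traffic that an airspace can carry. This limit is determined exactly in the regime of large robustness margins. For a safety distance $\epsilon$ it is $\sqrt2/\epsilon^3$ vehicles per unit volume, the density of the best static sphere packing, however the routes cross. First, consider speed-limited routes that start $(1+\eta)\epsilon$ apart and stay below $1-\eta$ times this density in every cube of side $R\ge\epsilon$. They can be made collision-free by moving each vehicle by $O(R)$ at each instant. The speed limit is enlarged by a factor $1+\eta$, and any prescribed positive bounds on acceleration, jerk and snap are met. The displacement is independent of the fleet size $L$ and the horizon $T$, and the constant $\sqrt2$ cannot be increased. Second, for a class of bounded-size team tasks, a randomized algorithm polynomial in $L$ and $T$ finds a plan with the same speed reserve whenever one exists with separation $(1+\eta)\epsilon$ and margin $C\log^{1/3}(2+LT)$. The number $\eta>0$ is arbitrary but fixed, and the constants depending on it are very large.

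## I. INTRODUCTION

A fleet that executes STL tasks must satisfy two kinds of constraints. Each vehicle must be in the right regions at the right times, and every two vehicles must stay apart. The first kind tolerates displacements up to the robustness margin. It is natural to ask how much of the second kind this margin can absorb, especially when dense streams cross at nearly full speed.

Existing STL planners impose collision avoidance pair by pair. Smooth robustness is optimized in [2], timed waypoints are found by mixed-integer programming in [3], and block-coordinate optimization is used in [4]. Yuan and Liu [1] combine a mixed-integer Bézier planner with tracking bounds for geometric control. They spend the margin of each agent on its tracking error, and they identify the growth of computation with the number of agents as a limitation. None of these methods says how much traffic is feasible, or is guaranteed to find a plan in time polynomial in the fleet size.

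Guarantees for large fleets are known for point-to-point motion. Demaine et al. [5] obtain a constant-factor makespan on grids and for well-separated disks. Chinta et al. [6] obtain constant factors for disks at high density. Guo and Yu [7] reach ratios between 1 and 1.5 for random instances on grids, and recent separation trade-offs appear in [8]. These results give up a constant factor in time or density, or restrict the instances. In air traffic research, the gain from separating flights by heading has been studied by simulation [9].

The closest result in spirit comes from fluid mechanics. Shnirelman [10] showed that, in dimension at least three, incompressible flows whose particle paths may cross can be approximated by smooth flows with nearly the same action. His theorem concerns a continuum and an averaged cost. A fleet consists of hard balls, and its speed limits and tasks must hold for every vehicle at every time.

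In this work, volume is shown to be asymptotically the only obstruction. The main contributions are as follows. *1)* Given any speed reserve and slightly separated starts, routes whose density is below the sphere-packing density can be made collision-free by displacements independent of $L$ and $T$. Above that density this is impossible. *2)* For teams of bounded size, a linear program with volume constraints therefore replaces all pairwise constraints. It loses only a factor $1+\eta$ in speed and separation, and a margin $O(\log^{1/3}(2+LT))$.

The construction uses the fact that two streams pass through each other if they occupy thin sheets parallel to their relative velocity. This is applied to one pair of velocities at a time, at ever finer scales, while the total density is almost unchanged. Nested sheets are borrowed from the laminates of the calculus of variations [11]. Random offsets controlled by the local lemma follow the packet-routing method of [12], and the linear program is rounded as in [13].

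Section II collects the preliminaries, and Section III states the problem and the theorems. Section IV separates crossing traffic. Section V builds the reference trajectories and proves the theorems, and Section VI concludes. Three lemmas are proved in the appendices.

## II. PRELIMINARIES

**Notation:** The norm $\|\cdot\|$ is Euclidean, and floors of vectors are taken entrywise. A *cube of side $s$* is a translate of $[0,s)^3$. Points are *$d$-separated* if their pairwise distances are at least $d$. The following parameters are fixed:

- rational numbers $\epsilon>0$, $\bar a>0$ and $\eta\in(0,1/2]$;
- a compact convex set $\mathcal V\subset\mathbb R^3$ of velocities, with $0$ in its interior.

The constants $C$, $c$ and those in $O(\cdot)$ depend only on these parameters and, in Theorem 2, on a fixed integer $k_0$.

### A. Quadrotor Dynamics Model

**Definition 1.** A curve $y:[0,T]\to\mathbb R^3$ is *admissible* if it is a $\mathcal C^4$ Bézier spline of degree 8, its first four derivatives vanish at $t=0$, and
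$$\dot y(t)\in(1+\eta)\mathcal V,\qquad \|y^{(q)}(t)\|\le\bar a\quad(q=2,3,4).$$

If $\bar a<g$, the vector $ge_3+\ddot y$ always has a positive vertical component. By differential flatness [14], an admissible curve is then an exact trajectory, starting in hover, of the rigid-body quadrotor model used in [1], [15].

### B. Bézier Curves and Straight Moves

A *straight move* takes every agent $\ell$ along $x^\ell+s\Delta^\ell$, with a common parameter $s\in[0,1]$. Its *cost* is $1+\max_\ell\|\Delta^\ell\|$.

Let $H(x)=35x^4-84x^5+70x^6-20x^7$. This polynomial increases from 0 to 1 on $[0,1]$, and its first three derivatives vanish at both ends. Fix a large constant $t_1$, and suppose $\Delta^\ell=\Theta v^\ell$ with $v^\ell\in(1+\eta)\mathcal V$ and $\Theta\ge t_1$. Give agent $\ell$ the velocity $v^\ell$ times a common factor, equal to

- $H(t/t_1)$ on $[0,t_1]$,
- $1$ on $[t_1,\Theta]$,
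- $1-H((t-\Theta)/t_1)$ on $[\Theta,\Theta+t_1]$.

This executes the move from rest to rest by admissible curves in time $\Theta+t_1$. In particular, every straight move can be executed in time $O(\text{cost})$. Since the factor is common, only configurations of the straight move are visited. Such executions can be concatenated.

### C. Signal Temporal Logic

Formulas are built with $\neg$, $\wedge$, $\vee$ and $\mathcal U_{[a,b]}$ from predicates $h^\top y\ge h_0$. Here $y$ stacks the positions of the agents concerned, the coefficients are rational, and $\|h\|_1=1$. As in [1], $(y,t)\models\varphi_1\mathcal U_{[a,b]}\varphi_2$ means that $\varphi_2$ holds at some $t'\in[t+a,t+b]\cap[0,T]$ and $\varphi_1$ holds throughout $[t,t']$. The operators $\Diamond$ and $\square$ are derived as usual.

Let $\varphi^\rho$ be obtained by replacing $h_0$ with $h_0+\rho$ in every predicate under an even number of negations, and with $h_0-\rho$ in the others. A signal satisfies $\varphi$ *with margin $\rho$* if it satisfies $\varphi^\rho$ at time 0. Induction on the formula gives
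$$y\models\varphi^\rho,\quad \sup_t\|y'(t)-y(t)\|_\infty\le\rho'\quad\Longrightarrow\quad y'\models\varphi^{\rho-\rho'}.\tag{1}$$

### D. Packing and Probabilistic Tools

Three published results are used.

**(P)** A 1-separated subset of $\mathbb R^3$ has upper density at most $\sqrt2$, and the face-centered cubic lattice attains this value [16]. By periodic repetition, a closed cube of side $s$ contains at most $\sqrt2(s/d+1)^3$ points of a $d$-separated set.

**(C)** If $Z$ is a sum of independent random variables in $[0,k]$ and $\mathbb EZ\le\mu$, then $\Pr[Z\ge(1+x)\mu]\le e^{-x^2\mu/(3k)}$ for $0<x\le1$. This is the Chernoff bound.

**(L)** Let $N$ events be determined by independent variables. Suppose each has probability at most $p$ and shares variables with at most $d\ge1$ others, where $ep(d+1)\le1$. Then repeatedly resampling the variables of an event that occurs leads to an outcome avoiding all events, after at most $N/d$ steps in expectation [17].

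## III. PROBLEM STATEMENT

A *route* is a Lipschitz curve $y^\ell:[0,T]\to\mathbb R^3$ with $\dot y^\ell\in\mathcal V$ almost everywhere. Different routes may collide. Two objectives are considered.

*Objective 1:* Find the largest density at which arbitrary routes can be made collision-free by displacements that do not grow with $L$ or $T$.

*Objective 2:* Synthesize a collision-free STL plan in time polynomial in $L$, with arbitrarily small relative losses in speed and separation.

**Theorem 1 (Capacity).**

*(a) There is a constant $C$ with the following property. Let $R\ge\epsilon$, and let $y^1,\dots,y^L$ be routes with $(1+\eta)\epsilon$-separated initial points. Suppose that at every time, every cube of side $R$ contains at most*
$$(1-\eta)\sqrt2\,(R/\epsilon)^3\tag{2}$$
*of the agents. Then there are admissible curves $\hat y^\ell$ with $\hat y^\ell(0)=y^\ell(0)$ such that, for all $t\in[0,T]$ and $\ell\ne\ell'$,*
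$$\|\hat y^\ell(t)-\hat y^{\ell'}(t)\|\ge\epsilon,\qquad\|\hat y^\ell(t)-y^\ell(t)\|\le CR.$$
*For rational polygonal routes, these curves are computed in expected time polynomial in the input size, $T$ and $R$.*

*(b) Let $(1-\eta)\sqrt2$ in (2) be replaced by any $\lambda>\sqrt2$. Then there is an $R$ such that, for every $D$, some routes satisfy the hypotheses but admit no $\epsilon$-separated curves within distance $D$, even without kinematic bounds.*

By (1), if the routes satisfy an STL formula with margin $CR+\rho$, then the curves $\hat y^\ell$ satisfy it with margin $\rho$. The formula may have any nesting and may couple all agents.

**Remark 1.** Dilate a large face-centered cubic crystal of touching balls by $1+\eta$. Split it into any fixed number of cosets of a sublattice, and give each coset its own velocity in $\mathcal V$. These routes satisfy (2) for large $R$. For small $\eta$, the balls fill almost $\pi/\sqrt{18}\approx74\%$ of space. By Theorem 1, all the streams can pass through one another indefinitely, with each ball staying within a bounded distance of its schedule.

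For Objective 2, the agents have rational initial points and are partitioned into teams of at most $k_0$ members. Each team has one STL task. The horizon $T\ge1$ and all interval endpoints are integers.

A task is *simple* if it has at most $k_0$ temporal operators, and every operator inside the scope of another has an interval of the form $[0,b]$. The number of predicates, and hence of obstacles, is unrestricted. All four benchmark specifications in [1] are of this type.

**Theorem 2 (Synthesis).** *There is a constant $C'$ such that, with $\rho=\lceil C'\log^{1/3}(2+LT)\rceil$, a randomized algorithm always does one of the following.*

1. *It returns admissible curves from the given initial points that are $\epsilon$-separated at all times and satisfy every task with margin $\rho/4$.*
2. *It correctly reports that no routes from these points are $(1+\eta)\epsilon$-separated at all times and satisfy every task with margin $\rho$.*

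*For simple tasks, its expected running time is polynomial in the input size and $T$. For arbitrary tasks, the same holds given an oracle for the single-team problem of Section V-D.*

**Remark 2.** Suppose a tracking controller, such as that of [1], keeps the position errors below a constant $\Gamma$. Apply the theorems with $\epsilon+2\Gamma$ in place of $\epsilon$, and spend $\Gamma$ of the remaining margin. Separation and STL satisfaction then hold for the tracked trajectories.

## IV. SEPARATION OF CROSSING TRAFFIC

Assume the hypotheses of Theorem 1(a). Choose the unit of length so that $\epsilon=1$, and the unit of time so that $[-2,2]^3\subset(\eta/4)\mathcal V$. Extend each route by constants outside $[0,T]$. Put
$$\gamma=\eta/30,\qquad\lambda=(1-\eta/2)\sqrt2,\qquad\mathcal K=\mathbb Z^3\cap(\mathcal V+[-2,2]^3).$$
Thus $\mathcal K\subset(1+\eta/4)\mathcal V$. Number the unordered pairs of distinct elements of $\mathcal K$ by $1,\dots,J$. The number $J$ is a constant.

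The fleet will alternate between long flights, in which all velocities lie in $\mathcal K$, and short stops for rearrangement.

### A. Rearrangement During a Stop

**Lemma 1 (See Appendix I).** *Let $w\ge1$. Let $(p^\ell)$ and $(q^\ell)$ be $(1+\gamma)$-separated configurations with $\|p^\ell-q^\ell\|\le w$ for all $\ell$. Then straight moves of total cost $O(w^{13})$ lead from the first to the second through 1-separated configurations. For rational data they are found in expected time polynomial in the input size and $w$.*

The cost is independent of $L$. Hence jumps of size $w$ are affordable if they occur only once in $w^{14}$ time units.

### B. Scales and Phases

For an integer $r$, define the scales
$$\tau_0>w_0>\sigma_0>\tau_1>w_1>\sigma_1>\dots>\tau_J>w_J>\sigma_J>r,\tag{3}$$
each being the 14th power of the next. Put $S=\tau_0^2$ and $\delta=1/r$. Take the least $r$ that exceeds a sufficiently large constant and gives $S\ge100R/\eta$. Since $S$ is a fixed power of $r$, it follows that $S=O(R)$.

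A *level-$j$ phase* is an interval $[m\tau_j,(m+1)\tau_j]$, $m\in\mathbb Z$. Only phases between $-S$ and the first multiple of $\tau_0$ after $T$ are used.

Random motions $X_j^\ell$ are constructed for $j=0,\dots,J$, independently for different agents. On each level-$j$ phase, $X_j^\ell$ starts at an integer point and moves with a constant velocity in $\mathcal K$. It may jump between phases. The velocity is chosen at level 0 and is never changed by later levels.

For $x\in\mathbb Z^3$ and an integer time $t$ in a given phase, define the expected densities
$$f_{j,v}(x,t)=\sum_\ell\Pr\big[X_j^\ell(t)=x\text{ and agent $\ell$ has velocity }v\big].$$
These are deterministic functions. The construction maintains, on every level-$j$ phase,
$$\sum_{v\in\mathcal K}f_{j,v}(x,t)\le\lambda+O(\delta),\qquad|f_{j,v}(x,t)-f_{j,v}(x',t)|=O\!\left(\frac{\|x-x'\|}{\sigma_j}\right).\tag{D$_j$}$$

Each level ends with a *blur*. For every agent and every level-$j$ phase, an independent vector uniform on $\{0,\dots,\sigma_j-1\}^3$ is added to the position. The blur averages every density over the same cube, so it preserves any upper bound on their sum. If the densities were $O(1)$ before the blur, it also gives the second part of (D$_j$). Indeed, two such cubes that differ by a unit shift differ in only $2\sigma_j^2$ points.

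### C. Initial Spreading

**Lemma 2 (See Appendix II).** *There are motions $X_0^\ell$ satisfying* (D$_0$) *with the following properties.*

1. *For every outcome, $\|X_0^\ell(t)-y^\ell(t)\|=O(S)$. All jumps, and the distance $\|X_0^\ell(-S)-y^\ell(0)\|$, are $O(\sigma_0)$.*
2. *On each phase, $X_0^\ell$ depends on $O(1)$ independent variables belonging to agent $\ell$. Each variable affects a time interval of length at most $4S$.*

### D. Interleaving Two Velocities

Let $\{u,v\}$ be pair number $j\ge1$, and write $w=w_j$. Choose $\nu,e\in\mathbb Z^3$ with
$$\nu^\top(u-v)=0,\qquad\nu^\top e=1.$$
These exist because every integer vector is orthogonal to a primitive one. The lattice $\mathbb Z^3$ is partitioned into *columns*
$$\{b+ie:0\le i<w\},\qquad\nu^\top b\equiv0\pmod w.$$

Consider a level-$j$ phase starting at $t_0$. Write $f_u$ and $f_v$ for the level-$(j-1)$ densities at $t_0$. Divide each column between the two velocities in proportion to their densities:
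$$\theta(b)=\frac{f_u(b)+\delta}{f_u(b)+f_v(b)+2\delta},$$
$$I_u(b)=\mathbb Z\cap[\delta^2w,(\theta(b)-\delta^2)w],\qquad I_v(b)=\mathbb Z\cap[(\theta(b)+\delta^2)w,(1-\delta^2)w].$$

Suppose an agent has velocity $u$ and $X_{j-1}^\ell(t_0)$ lies in the column of $b$. The agent is placed at $b+ie$, with $i$ uniform in $I_u(b)$. Agents with velocity $v$ are placed in the same way using $I_v(b)$, and the others are not moved. All agents then fly with their own velocities during the phase. Finally, the blur of size $\sigma_j$ is applied. This defines $X_j^\ell$, and
$$\|X_j^\ell(t)-X_{j-1}^\ell(t)\|=O(w_j).\tag{4}$$

**Lemma 3 (See Appendix III).** *If* (D$_{j-1}$) *holds, then* (D$_j$) *holds. Moreover, before the level-$j$ blur, every agent with velocity $u$ is at distance at least $c\,\delta^2w_j$ from every agent with velocity $v$. This is true for every outcome and at every real time in the phase.*

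The level-$j$ blur and all later levels move an agent by only $O(\sigma_j)$, and $w_j=\sigma_j^{14}$. Later levels therefore cannot undo this separation. At level $J$, any two agents with different velocities are at distance at least $r^2$.

### E. From Expected Densities to Packings

**Proposition 1.** *There are straight moves, called flights, one for each level-$J$ phase, with the following properties.*

1. *In each flight, every agent moves by $\tau_Jv$ for some $v\in\mathcal K$, and all configurations are $(1+\gamma)$-separated.*
2. *In the flight of a phase containing $t$, agent $\ell$ is within $O(S)$ of $y^\ell(t)$.*
3. *Between consecutive flights, every agent jumps by $O(w_j)$, where $j$ is the least level having a phase boundary at that time. The first flight starts within $O(w_0)$ of the initial points.*

*Proof.* Tile space by cubes of side $r$ with integer corners. For a tile $Q$ and the initial time $t_0$ of a level-$J$ phase, let $E(t_0,Q)$ be the event that more than $(1-\eta/3)\sqrt2r^3$ of the points $X_J^\ell(t_0)$ lie in $Q$. By (D$_J$), the expected number of these points is at most $(\lambda+O(\delta))r^3$. The agents are independent, so (C) gives
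$$\Pr[E(t_0,Q)]\le e^{-cr^3}.$$

To make the underlying variables independent, implement each uniform choice from an interval $I$ by reducing a uniform element of $\{1,\dots,w_j!\}$ modulo $|I|$. Each point $X_J^\ell(t_0)$ then depends on $O(1)$ variables, and it lies within $O(S)$ of $y^\ell(t_0)$.

By (2), only $O(S^3)$ agents can reach a given tile at a given time. Each variable affects $O(S)$ times, and $O(S^3)$ tiles at each time. Thus every event shares variables with $O(S^7)=r^{O(1)}$ others. For large $r$, (L) gives an outcome in which no event occurs.

Fix a rational face-centered cubic lattice with minimum distance in $[1+\gamma,1+2\gamma]$. Its density is at least $(1-\eta/4)\sqrt2$, so for large $r$ every tile contains at least $(1-\eta/3)\sqrt2r^3$ lattice sites. At the start of each level-$J$ phase, assign the agents in each tile to distinct sites of that tile. Let them fly from these sites with their own velocities.

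Agents with equal velocities keep their distance, which is at least $1+\gamma$. Agents with different velocities stay at distance at least $r^2-O(r)\ge2$. This proves 1). Property 2) follows from Lemma 2 and (4).

For 3), if $j\ge1$ then $X_{j-1}^\ell$ is continuous at the boundary, and (4) bounds the jump by $O(w_j)$. If $j=0$, and also at the start, Lemma 2 and (4) give $O(w_0)$. ∎

## V. REFERENCE TRAJECTORY CONSTRUCTION

### A. Continuity and Kinematic Constraints

*Proof of Theorem 1(a).* Before each flight of Proposition 1, insert the rearrangement of Lemma 1 that realizes the required jump. Lemma 1 applies because the initial points and the endpoints of all flights are $(1+\gamma)$-separated. The result is a sequence of straight moves that starts at the initial points and is 1-separated throughout.

Execute these moves as in Section II-B. Since $(1+\eta/4)\mathcal K\subset(1+\eta)\mathcal V$, a flight can be executed in time $\tau_J/(1+\eta/4)+O(1)$. The flights of one level-0 phase, together with the rearrangements preceding them, therefore take time at most
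$$\frac{\tau_0}{1+\eta/4}+O\!\left(\frac{\tau_0}{\tau_J}\right)+\sum_{j=0}^J\frac{\tau_0}{\tau_j}\,O(w_j^{13})=\frac{\tau_0}{1+\eta/4}+O\!\left(\frac{\tau_0}{r}\right)\le\tau_0.$$

Execute the phase $[m\tau_0,(m+1)\tau_0]$ during the real-time interval $[m\tau_0+S,(m+1)\tau_0+S]$, hovering for any unused time. At the beginning of this interval, agent $\ell$ is within $O(S)$ of $y^\ell(m\tau_0)$. Both the agent and its route have bounded speed. Hence
$$\|\hat y^\ell(t)-y^\ell(t)\|=O(S)=O(R)$$
at all times. Restrict the curves to $[0,T]$.

It remains to bound the running time. Each $X_j^\ell(t)$ has $O(S^3)$ possible values. Its joint law with the velocity can be computed exactly, level by level. The denominators divide $S^{O(1)}\prod_jw_j!$, so they have polynomially many bits. The number of relevant events is polynomial in $L$, $T$ and $S$. The time bound follows from (L) and Lemma 1. ∎

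### B. Sharpness of the Density Bound

*Proof of Theorem 1(b).* Let $\epsilon=1$, and choose $d$ with $\sqrt2<d^{-3}<\lambda$. Index the agents by $z\in\{0,\dots,n-1\}^3$, and give them the routes $d(t)z$. Here $d(t)$ decreases from 2 to $d$, slowly enough that all velocities lie in $\mathcal V$.

Every cube of side $R$ contains at most $(R/d+1)^3\le\lambda R^3$ agents, for a large $R$ independent of $n$. If 1-separated curves stayed within distance $D$ of the routes, (P) at the final time would give
$$n^3\le\sqrt2\,(nd+2D+1)^3.$$
Since $\sqrt2d^3<1$, this fails for large $n$. ∎

### C. STL Satisfaction for Multi-Agent Systems

*Proof of Theorem 2.* The original units are used again. If the initial points are not $(1+\eta)\epsilon$-separated, report alternative 2).

*1) Discretization:* Fix a rational $\xi>0$ with $[-\xi,\xi]^3\subset(\eta/3)\mathcal V$. A *lattice path* from $p$ is a sequence $x(0),\dots,x(T)$ in $p+\xi\mathbb Z^3$ with $x(0)=p$ and increments in $(1+\eta/3)\mathcal V$.

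Put $\bar x(t)=x(\lceil t\rceil)$. Then $(\bar x,t)$ satisfies a formula if and only if $(x,\lceil t\rceil)$ satisfies it in discrete time. This follows by induction on the formula, because the ceiling map sends

- $[t+a,t+b]\cap[0,T]$ onto the integers of $[\lceil t\rceil+a,\lceil t\rceil+b]\cap[0,T]$, and
- $[t,t']$ onto the integers of $[\lceil t\rceil,\lceil t'\rceil]$.

An *option* for a team is a tuple of lattice paths that satisfies its task in discrete time with margin $\rho/2$.

*2) Linear program:* Tile space by cubes of side $s=\lceil C_1\log^{1/3}(2+LT)\rceil$, with $C_1$ a large constant. Seek a probability distribution over the options of each team such that, for every integer time $k$ and tile $Q$,
$$\mathbb E\,\#\{\ell:x^\ell(k)\in Q\}\le\big\lfloor(1-\eta)\sqrt2(s/\epsilon)^3\big\rfloor.\tag{5}$$
Only $O(LT^4)$ pairs $(k,Q)$ can be reached.

Suppose routes $y^\ell$ as described in alternative 2) exist. Set
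$$x^\ell(k)=y^\ell(0)+\xi\big\lfloor(y^\ell(k)-y^\ell(0))/\xi\big\rfloor.$$
These are lattice paths, and $\bar x^\ell$ is within $O(1)$ of $y^\ell$. By (1), they form options when $C'$ is large. By (P), each tile contains at most
$$\sqrt2\left(\frac{s+\xi}{(1+\eta)\epsilon}+1\right)^3$$
of them. Since $(1+\eta)^{-3}<1-\eta$, they satisfy (5) when $C_1$ is large. If the linear program is infeasible, reporting alternative 2) is therefore correct.

*3) Rounding:* Otherwise, sample one option independently for each team. By (C), a given pair $(k,Q)$ receives more than $(1-2\eta/3)\sqrt2(s/\epsilon)^3$ agents with probability at most $e^{-cs^3}$. For large $C_1$, no pair does so with probability at least $1/2$. Repeat until this happens, and interpolate the sampled paths linearly.

Let $R=Ms$. The agents in a cube of side $R$ at time $t$ lie in at most $(M+3)^3$ tiles at time $\lceil t\rceil$. For a large constant $M$, their number is thus at most $(1-\eta/3)\sqrt2(R/\epsilon)^3$.

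Apply Theorem 1(a) with $(1+\eta/3)\mathcal V$ and $\eta/3$ in place of $\mathcal V$ and $\eta$. Since $(1+\eta/3)^2\le1+\eta$, the resulting curves are admissible. They are $\epsilon$-separated and lie within $O(s)$ of the signals $\bar x^\ell$. For large $C'$ this distance is at most $\rho/4$, and (1) gives alternative 1). The running time is established next.

### D. Complexity Analysis

For a simple task, truth values can be computed by a backward recursion, as in [1], [18]. For each subformula $\varphi_1\mathcal U_{[a,b]}\varphi_2$, store at time $k$ the least $k'\ge\max(k,a)$ such that $\varphi_2$ holds at $k'$ and $\varphi_1$ holds on $[k,k']$. Store $\infty$ if there is none.

This value is determined by the value at $k+1$ and the truth of $\varphi_1$ and $\varphi_2$ at $k$. If $a=0$, it determines the truth of the subformula at every time. If $a>0$, it determines the truth at time 0, which is all that an outermost operator needs.

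A team has $T^{O(1)}$ possible tuples of positions and stored values. Its options are therefore the accepting paths of a layered graph of polynomial size. Hence (5) is a flow linear program of polynomial size, and a unit flow can be sampled layer by layer.

For arbitrary tasks, the *single-team problem* is the following. Given rational weights on the pairs $(k,Q)$, find an option of minimum total weight, or report that there is none. This is linear optimization over the convex hull of the team's occupancy vectors. For well-described rational polytopes, an optimization oracle gives polynomial-time separation and decomposition into vertices [19, Ch. 6]. So (5) can be solved and sampled with polynomially many oracle calls. This completes the proof of Theorem 2. ∎

## VI. CONCLUSION

Given any speed reserve, slightly separated starts and a sufficiently large margin, crossing traffic can be as dense as a static sphere packing, and no denser. For simple team tasks, this yields a polynomial-time STL planner that gives up an arbitrarily small fraction of speed and separation and a sublogarithmic margin.

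The results are asymptotic. The hierarchy (3) makes the constants at least doubly exponential in $1/\eta$, so the construction is not a practical planner. It also requires synchronized, centrally planned stops. Determining the smallest margin needed at a given density and speed reserve remains open.

## APPENDIX I: PROOF OF LEMMA 1

Put $\mu=1+\gamma/3$, so that $\mu^2\le1+\gamma$ and $\mu<2$. The following observation is used twice. Suppose a map acts on each coordinate by a function $\phi$ satisfying
$$\phi(s')-\phi(s)\ge(s'-s)/\mu\qquad(s'\ge s).\tag{I.1}$$
Every convex combination of $\phi$ and the identity also satisfies (I.1). Hence the straight move from a configuration to its image reduces distances by a factor of at most $\mu$.

**Opening parking space.** Tile space by *blocks* of side $b=\lceil Kw\rceil$, with $K$ a large constant. Contract each block about its center by the ratio $1/\mu$, and call the image its *core*. This map satisfies (I.1). It therefore takes $p$ and $q$, by straight moves of cost $O(b)$, to configurations $\bar p$ and $\bar q$, and all distances stay at least $\mu$. It suffices to connect $\bar p$ to $\bar q$.

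An agent is an *emigrant* of the block containing $p^\ell$ if $q^\ell$ lies in another block. That block is necessarily adjacent, possibly diagonally. Emigrants start within $w$ of the block boundary, so each block has $O(wb^2)$ of them.

For large $K$, each core is at distance at least 2 from its block boundary. The rest of the block contains $cb^3$ points that are 2-separated and at distance at least 2 from both the core and the boundary. Increasing $K$ if necessary, give each emigrant its own such *parking spot* in its original block.

**Serving blocks.** To *serve* a block $B$ means to make two changes simultaneously:

- every agent whose target lies in $B$ is put at $\bar q^\ell$;
- every emigrant of $B$ that is still at $\bar p^\ell$ is put at its parking spot.

After any set of blocks has been served, each served core contains only target positions, and each unserved core contains only initial positions. All these configurations are therefore $\mu$-separated. Serving every block once produces $\bar q$.

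Serving $B$ moves agents only within its *window*, the union of $B$ and its 26 neighbors. It remains to realize this operation by straight moves.

**Motion with small clearance.** A window contains $O(b^3)$ agents. For each of them, choose an intermediate point independently and uniformly in $B$. Make one straight move to the intermediate points and a second to the new positions.

Let $\kappa\le1/4$, and consider two agents whose initial difference is $z$, so that $\|z\|\ge1$. They come within $2\kappa$ during the first move only if the difference of their intermediate points lies in a cone with apex $z$ and solid angle $O(\kappa^2)$. The relevant part of this cone has volume $O(\kappa^2b^3)$, so the probability is $O(\kappa^2)$. The second move is symmetric.

There are $O(b^6)$ pairs. For a rational $\kappa=cb^{-3}$ with $c$ small, all distances stay at least $2\kappa$ with probability at least $1/2$. Rounding the intermediate points to a rational grid in $B$ of spacing at most $\kappa/4$ leaves clearance at least $\kappa$. Suitable points are thus found by sampling and testing. Throughout both moves, the agents stay at distance at least 2 from the window boundary.

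**Magnification.** Let $M=\lceil3/(\kappa(1-1/\mu))\rceil=O(b^3)$. Serve the blocks in $M^3$ rounds, one for each residue of the block index modulo $M$. The windows of one round are disjoint. They are the products of intervals of length $3b$ that recur with period $Mb$ on each axis.

On each axis, define a continuous piecewise-linear function $\phi$ with $\phi(0)=0$. Its slope is $1/\kappa$ on these intervals, and elsewhere it is
$$\frac{M-3/\kappa}{M-3}\ge\frac1\mu.$$
Then $\phi(s+Mb)=\phi(s)+Mb$, so $|\phi(s)-s|\le Mb$. Let $\Phi$ be the resulting coordinatewise map. A round consists of four straight moves:

1. move the current configuration to its image under $\Phi$;
2. perform the image under $\Phi$ of the first small-clearance move, in all windows at once;
3. do the same for the second small-clearance move;
4. move from the image of the new configuration to the new configuration.

The first and last moves keep distances at least 1 by (I.1). The middle moves are straight because $\Phi$ is affine on each window. During them, distances are bounded as follows:

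- two agents in the same window are at distance at least $\kappa/\kappa=1$;
- an agent in a window and an agent outside that window are at distance at least $2/\mu\ge1$;
- agents outside all windows are stationary and 1-separated.

Each move costs $O(Mb)$. The total cost is $O(M^4b)=O(w^{13})$. ∎

## APPENDIX II: PROOF OF LEMMA 2

Write $\tau=\tau_0$ and $p^\ell=y^\ell(0)$. Let $z^\ell$ be the polygonal curve with vertices
$$z^\ell(m\tau)=\lfloor p^\ell\rfloor+\tau\big\lfloor(y^\ell(m\tau)-p^\ell)/\tau\big\rfloor.$$
It is within $O(\tau)$ of $y^\ell$ and equals $\lfloor p^\ell\rfloor$ for $t\le0$. By convexity of $\mathcal V$, its velocities lie in $\mathbb Z^3\cap(\mathcal V+[-1,1]^3)$.

Cover a cube of side $S+O(\tau)$ by cubes of side $R$ and apply (2). This shows that every cube of side $S$ contains at most
$$(1-\eta)\sqrt2\,(S+O(\tau)+R)^3\le\lambda S^3\tag{II.1}$$
of the points $z^\ell(t)$. By (P) and the initial separation, every cube of side $\sigma_0$ contains at most $\lambda\sigma_0^3$ of the points $\lfloor p^\ell\rfloor$, and every unit cube contains $O(1)$ of them.

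Let $\omega(x)=\max\{0,\min\{1,1+x,3-x\}\}$. It vanishes outside $(-1,3)$ and equals 1 on $[0,2]$. For each agent and each $n\ge0$, draw independent vectors $\alpha_n^\ell$ and $\beta_n^\ell$, uniform on $\{0,\dots,\tau-1\}^3$. For integers $m\ge-\tau$, put
$$A^\ell(m)=\sum_{n\ge0}\big\lfloor\omega(m/\tau-2n)\,\alpha^\ell_n\big\rfloor,\qquad B^\ell(m)=\sum_{n\ge0}\big\lfloor\omega(m/\tau-2n)\,\beta^\ell_n\big\rfloor.$$
Both sums vanish at $m=-\tau$. Between consecutive integers, at most two terms of each sum are nonzero and at most one changes. Each coordinate therefore changes by at most 1.

Interpolate $A^\ell$ linearly. On the phase $[m\tau,(m+1)\tau]$, let $X_0^\ell$ be
$$z^\ell(t)+\tau A^\ell(t/\tau)+B^\ell(m)\tag{II.2}$$
plus the blur of size $\sigma_0$. Its velocity lies in $\mathcal K$. The offsets are $O(S)$, only $B^\ell$ and the blur jump, and each variable acts for time at most $4\tau^2=4S$. This proves properties 1) and 2).

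For $m\ge0$, one of the weights $\omega(\cdot-2n)$ equals 1 throughout the phase. Then (II.2) has the form $z^\ell(t)+\Xi+\zeta$. Here $\Xi=\tau\alpha_n^\ell+\beta_n^\ell$ is uniform on $\{0,\dots,S-1\}^3$, and $\zeta$ is independent of $\Xi$, with a law that does not depend on $\ell$. By (II.1), the total density before the blur is
$$\mathbb E_\zeta\Big[S^{-3}\,\#\big\{\ell:z^\ell(t)\in x-\zeta-\{0,\dots,S-1\}^3\big\}\Big]\le\lambda.$$
The blur then gives (D$_0$).

For $m<0$, the expression (II.2) is $\lfloor p^\ell\rfloor$ plus an offset whose law does not depend on $\ell$. The densities before the blur are therefore $O(1)$. The same calculation, with the blur in place of $\Xi$ and $\sigma_0$ in place of $S$, bounds their sum after the blur by $\lambda$. Again (D$_0$) follows. ∎

## APPENDIX III: PROOF OF LEMMA 3

Write $\tau=\tau_j$ and $w=w_j$. By (D$_{j-1}$) and (3), the functions $f_u$ and $f_v$ vary by $O(\tau/\sigma_{j-1})\le\delta^4$ over distances $O(\tau)$. The partial derivatives of $\theta$ with respect to $f_u$ and $f_v$ are at most $1/\delta$ in absolute value. So $\theta$ varies by at most $\delta^2$ over such distances.

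Since $f_u+f_v\le2$, both $\theta$ and $1-\theta$ are at least $\delta/4$. Using $\delta^2w\ge1$, this gives
$$|I_u(b)|\ge(1-12\delta)\,\theta(b)\,w,\qquad|I_v(b)|\ge(1-12\delta)(1-\theta(b))\,w.\tag{III.1}$$
In particular, both intervals are nonempty.

**Separation.** Let $x=b+ie$ with $i\in I_u(b)$, and let $x'=b'+i'e$ with $i'\in I_v(b')$. For real $s\in[0,\tau]$, put
$$\Delta=(x+su)-(x'+sv).$$
Suppose $\|\Delta\|\le w$, since otherwise there is nothing to prove. Then $\|b-b'\|=O(\tau)$, so $|\theta(b)-\theta(b')|\le\delta^2$. By the definition of the intervals,
$$\delta^2w\le i'-i\le w-2\delta^2w.$$
On the other hand, $\nu^\top(u-v)=0$ gives
$$\nu^\top\Delta=\nu^\top(x-x')\equiv i-i'\pmod w.$$
Thus $|\nu^\top\Delta|\ge\delta^2w$. In all cases,
$$\|\Delta\|\ge\delta^2w/\|\nu\|.\tag{III.2}$$
This proves the separation claim for all possible placements.

**Density.** The expected number of agents with velocity $u$ in the column of $b$ is at most $w(f_u(b)+\delta)$. By (III.1), their density after placement is at most
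$$\frac{f_u(b)+\delta}{(1-12\delta)\,\theta(b)}=\frac{f_u(b)+f_v(b)+2\delta}{1-12\delta}=f_u(b)+f_v(b)+O(\delta).\tag{III.3}$$
The same bound holds for velocity $v$.

Fix a site $x$ and an integer time $t$ in the phase. By (III.2), at most one of the two new densities is nonzero at $(x,t)$. That density is bounded by (III.3) for some $b$ within $O(\tau)$ of $x$.

The old densities are transported without change during the phase:
$$f_{j-1,u}(x,t)=f_u(x-(t-t_0)u),\qquad f_{j-1,v}(x,t)=f_v(x-(t-t_0)v).$$
These values differ from $f_u(b)$ and $f_v(b)$ by at most $\delta$. Hence the sum of the two new densities at $(x,t)$ is at most
$$f_{j-1,u}(x,t)+f_{j-1,v}(x,t)+O(\delta).$$
All other densities are unchanged, so the total density is at most $\lambda+O(\delta)$. The blur preserves this bound and supplies the Lipschitz estimate, which proves (D$_j$). Since $J$ is a constant, the $O(\delta)$ errors of all levels add up to $O(\delta)$. ∎
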